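# The cost of bounding contractive implicit functions by convexifying their equations

Claude

*Autonomous unpublished manuscript*

Reduced-space global optimization eliminates $n$ state variables through model equations $h(z,p)=0$, in the hope that the effort will be exponential only in the number of parameters. This hope is examined for $h=z-\phi(z,p)$ with $\phi$ a contraction. The methods considered discard convex sets in the original variables by relaxing $h$ or linear combinations of its components. Exact convex hulls and arbitrary convex partitions are allowed. The worst-case number of discarded sets is shown to be governed by the norm in which $\phi$ contracts. For a fixed contraction constant $\delta$, it is the number of linear forms needed to approximate that norm within a factor $1/\delta$, up to a quasi-polynomial and an absolute factor in $\delta$. For the Euclidean norm and the 1-norm, one-parameter models of polynomial size are given on which these methods need $\exp(\Omega(\delta^2n))$ nodes. With exact hulls, one redundant equation removes the Euclidean obstruction. For the 1-norm model on an enlarged box, and with partitions into boxes, an exponential bound survives multiplication of the equations by all polynomials of any fixed degree.

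**Keywords:** global optimization; implicit functions; convex relaxations; branch-and-bound; lower bounds

**AMS Subject Classifications:** 65G40; 65H10; 90C26; 90C60

## 1. Introduction

Consider the program

$$\min_{(z,p)\in X\times P} f(z,p)\quad\text{s.t.}\quad h(z,p)=0, \tag{1}$$

where $X\subset\mathbb R^n$ and $P\subset\mathbb R^{n_p}$ are boxes, and the equations determine a unique state $x(p)\in X$ for each $p\in P$. In process models, $n$ is often far larger than $n_p$. It is then attractive to minimize $f(x(\cdot),\cdot)$ by branch-and-bound (B&B) on $P$ alone. The saving is real only if $x$ can be bounded without a search that is exponential in $n$.

In [16], Stuber, Scott and Barton construct convex and concave relaxations of $x$ by iterations modelled on successive substitution and on interval Newton methods. Their convergence theorem presupposes an enclosure of $x$ that shrinks with the parameter box. They ask when the iterations work well, observe that contractivity does not suffice for direct relaxation, and describe the computation of the initial enclosure as open. In [4], Cao and Khan obtain relaxations of $x$ from arbitrary relaxations of $h$. It is natural to expect that tighter relaxations, better preconditioners or better partitions will eventually handle every contractive model efficiently.

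This paper shows that they cannot, and identifies the contractions for which they can. The methods above all discard convex sets $Z$ for which $0\notin\operatorname{conv}h(Z,p)$. Such sets are called *excludable* below. Only their number is counted, and no charge is made for finding or testing them. There are three main results.

1. **The norm decides** (Theorems 3.1 and 3.3, Corollary 3.4). Quasi-polynomially many excludable sets suffice for all sufficiently strong contractions in a given norm if and only if that norm is within a constant factor of a maximum of quasi-polynomially many linear forms.
2. **Small models are already hard** (Theorems 3.7 and 4.2). There are models with one parameter and $O(n^2)$ operations, whose Jacobian is everywhere within $\delta$ of the identity in the spectral norm, on which B&B needs $\exp(\Omega(\delta^2n))$ nodes. The same holds for an explicit model in the 1-norm.
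3. **Redundant equations help only sometimes** (Proposition 3.9, Theorem 3.10). They remove the Euclidean obstruction. For the 1-norm model and partitions into boxes, polynomial multipliers of fixed degree do not.

Earlier obstructions concern particular schemes or different problems. Interval iteration for $z=Az+b$ contracts exactly when the spectral radius of $|A|$ is below one [1], and similar conditions govern the preconditioned methods [12]. Theorems 3.6 and 3.8 of [16] concern direct relaxation. The cluster problem [6] and convergence-order analysis [8] describe the effect of relaxation error on small boxes. The barrier in [14] concerns layerwise relaxations of neural networks, without branching. Exponential bounds for general disjunctions are proved in [5] for integer programs. Here the hull of the entire residual is exact, the partition is any convex one, and the underlying problem is easy.

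The results are asymptotic, and the constants are not optimized. Branching on auxiliary variables is not covered. Neither is nonlinear rewriting of $h$, except as in Section 3.4.

Section 2 gives the definitions and tools. Section 3 contains the bounds on exclusion, which are applied to B&B in Section 4. Examples follow in Section 5.

## 2. Background

### 2.1 Contractions and norms

Let $\|\cdot\|$ be a norm on $\mathbb R^n$, with unit ball $B$ and dual unit ball $B_*$. The symbols $c,C,C_0,C_1,\dots$ denote positive absolute constants.

**Assumption 2.1** The residual is $h(z,p)=z-\phi(z,p)$, with $\phi$ continuous. For some $\delta\in(0,1)$,

$$\|\phi(z,p)-\phi(z',p)\|\le\delta\|z-z'\|,\qquad \forall z,z'\in X,\ p\in P.$$

For each $p\in P$, $h(\cdot,p)$ has a zero $x(p)\in X$.

Such a $\phi$ is called a *$\delta$-contraction*. The zero is necessarily unique in $X$. The argument $p$ is omitted when it is fixed or absent.

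**Definition 2.2** (Polyhedral number) For $\eta\in(0,1)$, $\nu(\eta)$ is the least size of a set $\mathcal Y\subset B_*$ such that every $e\ne0$ satisfies $y^Te>\eta\|e\|$ for some $y\in\mathcal Y$.

This number is finite by compactness. It counts the linear forms needed to approximate the norm within a factor below $1/\eta$.

### 2.2 Excludable sets

**Definition 2.3** (Excludable set) A set $Z\subset X$ is *excludable at $p$* if it is convex and $0\notin\operatorname{conv}h(Z,p)$.

**Lemma 2.4** *A convex set $Z\subset X$ is excludable at $p$ in each of the following cases.*

(a) *Some linear combination $y^Th(\cdot,p)$ has no zero in $Z$.*

(b) *Some convex set contains $(z,h(z,p))$ for every $z\in Z$, but contains no point $(z,0)$ with $z\in Z$.*

*Proof* In (a), the combination has constant sign on the connected set $Z$. In (b), a convex combination $\sum\lambda_ih(z^i,p)=0$ would place $(\sum\lambda_iz^i,0)$ in the given set. ∎

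*Remark 1* Consider the interval Gauss–Seidel and Krawczyk iterations, and those of [16, Theorems 3.4, 3.25 and 3.27] at a fixed $p$. Each updates the $i$th bounds by enclosing, over the current box, an expression that equals $z_i$ whenever the $i$th preconditioned equation holds. That equation therefore has no zero in either slab that is cut off. By (a), one sweep over the components discards at most $2n$ excludable sets. This remains true if the preconditioner is chosen anew for each $p$ and each sweep.

Case (b) covers bounds obtained from $h^c\le0\le h^C$ with arbitrary convex and concave relaxations, as in [4]. It also covers linear or semidefinite relaxations of the graph of $h$ that use auxiliary variables.

### 2.3 Probabilistic tools

**Theorem 2.5** (Vapnik–Chervonenkis [18]) *Let $\mu$ be a finitely supported probability measure on $\mathbb R^n$, let $\epsilon\in(0,1)$, and draw $m\ge C_0n\epsilon^{-3}$ independent points from $\mu$. With probability at least $3/4$, the fraction of the points in each half-space is within $\epsilon$ of its $\mu$-measure.*

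**Theorem 2.6** (Kashin [9], Szarek [17]) *There is an absolute $\alpha>0$ such that, for every $n$, at least half of the orthogonal matrices $Q$ (in Haar measure) satisfy*

$$\|y\|_1+\|Q^Ty\|_1\ge\alpha\sqrt n\,\|y\|_2,\qquad\forall y\in\mathbb R^n. \tag{2}$$

Below, $\varepsilon_1,\varepsilon_2,\dots$ are independent uniform signs. Suppose that changing one sign changes $G(\varepsilon_1,\dots,\varepsilon_k)$ by at most $2b/k$. Then, for $t>0$, the bounded differences inequality [3] gives

$$\Pr\{G-\mathbb EG>tb\}\le e^{-kt^2/2}. \tag{3}$$

For independent, identically distributed bounded vectors $z^i$ with mean $\bar z$, the symmetrization inequality [10] gives

$$\mathbb E\Big\|\frac1k\sum_{i=1}^kz^i-\bar z\Big\|\le2\,\mathbb E\Big\|\frac1k\sum_{i=1}^k\varepsilon_iz^i\Big\|. \tag{4}$$

## 3. Exclusion for contractive systems

Sections 3.1 and 3.2 bound the number of excludable sets from above and below by the polyhedral number. Section 3.3 gives hard models of small size. Section 3.4 treats redundant equations.

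### 3.1 Enclosure in finitely many directions

**Theorem 3.1** *Under Assumption 2.1, $X\setminus\{x(p)\}$ is covered by $\nu(\delta)$ sets that are excludable at $p$.*

*Proof* Let $\mathcal Y$ attain $\nu(\delta)$, and write $x=x(p)$. The sets

$$Z_y=\{z\in X: y^T(z-x)>\delta\|z-x\|\},\qquad y\in\mathcal Y,$$

are convex and cover $X\setminus\{x\}$. On $Z_y$, $y^Th(z)=y^T(z-x)-y^T(\phi(z)-\phi(x))>0$. ∎

*Remark 2* The same directions give an iteration that does not use $x$. Start from $Z^0=X$. Let $Z^{k+1}$ consist of those $z\in Z^k$ for which each $y^Tz$, $y\in\mathcal Y$, lies in the range of $y^T\phi$ on $Z^k\times P$. Each step retains $x(P)$ and discards at most $2\nu(\delta)$ excludable sets. By compactness, $\eta=\min_{\|e\|=1}\max_{y\in\mathcal Y}y^Te$ exceeds $\delta$, and

$$\eta\operatorname{diam}Z^{k+1}\le\delta\operatorname{diam}Z^k+\max_{z,p,p'}\|\phi(z,p)-\phi(z,p')\|.$$

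This is interval successive substitution, with exact ranges, in the redundant coordinates $y^Tz$.

### 3.2 Necessity of a small polyhedral number

A contraction is now built that is active near the midpoints of a random set of points. A convex set that contains many of the points cannot avoid their midpoints. Midpoints were used to obstruct convex representations in [11].

For a finite nonempty set $V=-V$, write $|y|_V=\max_{v\in V}y^Tv$. Throughout this subsection, $X$ is any box containing $B$.

**Lemma 3.2** *Let $N\ge n$ be an integer, $\rho\in(0,1]$, and $V=-V\subset B$ finite and nonempty. Put $m=C_1N^4|V|$, where $C_1$ is a sufficiently large integer. Suppose that a finitely supported probability measure $\mu$ on $B$ satisfies*

(i) $\mu\{z:\|z-u\|<\rho\}\le1/(2m^4)$ *for every $u\in\mathbb R^n$;*

(ii) $\mu\{z:y^Tz>(\delta\rho/8)|y|_V\}\le1/(8N)$ *for every $y\in\mathbb R^n$.*

*Then there is a polynomial $\delta$-contraction on $X$, with fixed point $0$, for which no $N$ excludable sets cover $\{z:\rho\le\|z\|\le1\}$.*

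*Proof* Draw $z^1,\dots,z^m$ independently from $\mu$. Consider the vectors

$$z^a,\qquad z^a+z^b,\qquad z^a+z^b-z^{a'}-z^{b'},$$

where $a<b$, $a'<b'$ and $(a,b)\ne(a',b')$. There are at most $m^4$ of them, and each contains a point that occurs in it only once. Conditioning on the other points and using (i) shows that all have norm at least $\rho$ with probability at least $1/2$. By Theorem 2.5, the points can be fixed so that, in addition, each half-space in (ii) contains at most $m/(4N)$ of them. The midpoints $\ell_{ab}=(z^a+z^b)/2$ are then at distance at least $\rho/2$ from one another and from $0$.

Next, label each pair independently with a uniform $v_{ab}\in V$. A set of $s=\lceil m/(2N)\rceil$ indices contains at least $m^2/(16N^2)$ pairs. The probability that some such set misses some label is therefore at most

$$2^m|V|\exp\Big(-\frac{m^2}{16N^2|V|}\Big)\le4^me^{-C_1m/16}<1.$$

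Fix labels such that every set of $s$ indices contains a pair with each label. Define

$$\phi_0(z)=\frac\delta2\sum_{a<b}\max\Big\{0,\ \frac\rho4-\|z-\ell_{ab}\|\Big\}\,v_{ab}.$$

Each term is $(\delta/2)$-Lipschitz, and the terms are nonzero on disjoint open balls. Hence $\phi_0$ is $(\delta/2)$-Lipschitz. It satisfies

$$\phi_0(0)=0,\qquad \phi_0(\ell_{ab})=(\delta\rho/8)v_{ab}. \tag{5}$$

Mollify $\phi_0$, approximate the result in $C^1(X)$ by a polynomial map, and restore the finitely many values (5) by interpolation. The correction can be made arbitrarily small in $C^1(X)$. This gives a polynomial $\delta$-contraction $\phi$ with the values (5).

Suppose that $N$ excludable sets cover all the $z^a$. One of them, $Z$, contains at least $m/N$ of these points, and hence their midpoints. The values of $h$ at these midpoints form a finite set whose convex hull omits $0$. Thus some $y$ satisfies $y^Th(\ell_{ab})>0$ whenever $z^a,z^b\in Z$.

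Put $t=(\delta\rho/8)|y|_V$. At least $m/N-m/(4N)$ of the points in $Z$, and so at least $s$ of them, satisfy $y^Tz^a\le t$. Some pair among them has a label attaining $|y|_V$. For that pair, $y^Th(\ell_{ab})\le t-t=0$, a contradiction. ∎

It remains to produce $\mu$ and $V$. The proof uses the familiar alternative between small random-sign averages and nearly $\ell_1$ behaviour [10]. In the first case it uses Maurey's sampling argument [13].

**Theorem 3.3** *Let $\|\cdot\|$ be any norm on $\mathbb R^n$, let $\delta\in(0,1)$, and let $N\ge n$ be an integer. Suppose that*

$$\nu(\delta/192)>\exp\big(C\delta^{-4}\log^2(2N)\big). \tag{6}$$

*Then there is a polynomial $\delta$-contraction on $X$, with fixed point $0$, for which no $N$ excludable sets cover $\{z:\delta/192\le\|z\|\le1\}$.*

*Proof* Put $\eta=\delta/96$ and $k=\lceil C_2\delta^{-4}\log(2N)\rceil$, with $C_2$ large. There are two cases, according to whether

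$$\mathbb E\Big\|\frac1k\sum_{i=1}^k\varepsilon_iz^i\Big\|\le\eta,\qquad\forall z^1,\dots,z^k\in B. \tag{7}$$

*Case 1: (7) holds.* Put

$$m_0=\lceil C_0n(32N)^3\rceil,\qquad M=2(3C_1N^4m_0^k)^4,$$

so that $M\ge32N$. Take an $(\eta/2)$-net of the unit sphere with at most $(1+4/\eta)^n$ points. As long as some $y\in B_*$ satisfies $y^Tz>\eta$ on more than a fraction $1/M$ of the remaining points, delete those points.

If this process deleted every point, the vectors $y$ used would show that

$$\nu(\eta/2)\le Mn\log(1+4/\eta)+1\le\delta^{-1}(2N)^{C_3k}. \tag{8}$$

This contradicts (6) when $C$ is large. The uniform measure $\mu$ on the surviving points therefore satisfies

$$\mu\{z:y^Tz>\eta\}\le1/M,\qquad\forall y\in B_*. \tag{9}$$

By Theorem 2.5, there is a list $S$ of $m_0$ surviving points that reproduces the $\mu$-measure of every half-space within $1/(32N)$. Let $V$ consist of $0$ and all vectors $\pm w/(3\eta)$, where $w$ is an average of $k$ entries of $S$, with repetition allowed, and $\|w\|\le3\eta$. Then $V\subset B$ and $|V|\le3m_0^k$. Lemma 3.2 will be applied with $\rho=1/4$.

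To check (i), suppose that an open ball of radius $1/4$ contains a surviving point $z$. Choose $y\in B_*$ with $y^Tz=1$. This form exceeds $1/2$ on the whole ball. By (9), the ball has measure at most $1/M\le1/(2m^4)$.

To check (ii), note that $\delta\rho/8=3\eta$. Suppose that the half-space $y^Tz>3\eta|y|_V$ has measure above $1/(8N)$. The entries of $S$ in it form a sublist $A$ with more than $3m_0/(32N)$ entries.

The hull of $A$ contains a point $\bar z$ with $\|\bar z\|\le\eta$. Otherwise, by separation, some form in $B_*$ would exceed $\eta$ on $A$. By (9), however, such a form exceeds $\eta$ on at most $2m_0/(32N)$ entries of $S$.

Sample $k$ points from a distribution on $A$ with mean $\bar z$. By (4) and (7), some outcome has an average $w$ with $\|w\|\le3\eta$. Then $v=w/(3\eta)$ belongs to $V$ and satisfies $y^Tv>|y|_V$, which is impossible. Thus (ii) holds.

*Case 2: (7) fails for some $z^1,\dots,z^k\in B$.* Let $\mu$ be the law of $\xi=k^{-1}\sum\varepsilon_iz^i$. Take $V=\{\pm z^1,\dots,\pm z^k\}$ and $\rho=\eta/2$.

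Since $\xi$ is symmetric, $\mathbb E\|\xi-u\|\ge\mathbb E\|\xi\|>\eta$ for every $u$. Applying (3) to $-\|\xi-u\|$ gives

$$\Pr\{\|\xi-u\|<\rho\}\le e^{-k\eta^2/8}.$$

Here $m\le2C_1N^4k$, while $\delta^2k\ge C_2\log(2N)$ and $\delta^2k\ge\sqrt{C_2k\log2}$. Hence (i) holds for large $C_2$.

Applying (3) to $y^T\xi$ with $b=|y|_V$ bounds the measure in (ii) by $\exp(-k(\delta^2/1536)^2/2)$. This is at most $1/(8N)$ for large $C_2$. If $|y|_V=0$, the measure is zero.

In both cases Lemma 3.2 applies with $\rho\ge\delta/192$. ∎

A function of $n$ is called *quasi-polynomial* if it is at most $\exp((\log 2n)^{O(1)})$.

**Corollary 3.4** *Let a norm on $\mathbb R^n$ be given for each $n$. The following are equivalent.*

(a) *For some $\delta>0$ independent of $n$, there is a quasi-polynomial bound on the number of excludable sets needed to cover $B\setminus\{0\}$, valid for all polynomial $\delta$-contractions with fixed point $0$.*

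(b) *For some $\eta>0$ independent of $n$, $\nu(\eta)$ is quasi-polynomial.*

*Proof* Theorem 3.1 shows that (b) implies (a). If (a) holds with a bound $N\ge n$, then (6) must fail. This gives (b) with $\eta=\delta/192$. ∎

*Remark 3* If (7) holds for some integer $k$, Case 1 alone applies, and the right side of (6) may be replaced by that of (8). For the $q$-norm with $1<q<\infty$, such a $k$ exists independently of $n$, since these norms have nontrivial type [10]. The relation between the two counts is then polynomial.

### 3.3 Models of polynomial size

The polynomials in Theorem 3.3 may have many terms. The same obstruction is now exhibited in small models. Scalar functions act componentwise on vectors.

**Definition 3.5** (Models E and H) Let $0<\delta\le1/2$, $P=[-1,1]$ and

$$h(z,p)=z-F(z)-\tfrac12p\,e_1,$$

where $e_i$ denotes the $i$th coordinate vector. In *Model E*, $Q$ is an orthogonal matrix satisfying (2), and

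$$F(z)=\frac{\delta}{3\pi}\big(\sin\pi z+Q\sin2\pi z\big).$$

In *Model H*, $n$ is a power of two, $H$ is the Sylvester–Hadamard matrix, and

$$F(z)=a\,g\Big(\frac1nH\sin\pi z\Big),\qquad a=\frac{\delta n}{60}.$$

Here $g$ is odd and continuously differentiable, with $g=0$ on $[0,1/2]$, $g=1$ on $[3/4,\infty)$ and $|g'|\le6$. A cubic on $[1/2,3/4]$ achieves this.

Model E is a $\delta$-contraction on $\mathbb R^n$ in the Euclidean norm. In Model H, the vector $n^{-1}H\sin\pi z$ has Euclidean norm at most one, so $g'$ is nonzero at no more than three of its components. Each column of the Jacobian of $F$ thus has 1-norm at most $18\pi a/n<\delta$. Hence Model H is a $\delta$-contraction on $\mathbb R^n$ in the 1-norm. It can be evaluated in $O(n\log n)$ operations.

In both models $F(0)=0$. In the respective norms, it follows that

$$\|x(p)\|\le|p|,\qquad\|x(p)-x(p')\|\le|p-p'|. \tag{10}$$

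The next lemma rests on the fact that a convex set of large volume comes close to every translate of a fine lattice. Related facts underlie partial colouring arguments [7].

**Lemma 3.6** *Let $X=[-2,2]^n$ and $h(z)=z-\phi(z)$, where $\phi$ has period $2$ in each variable. Let $\gamma>0$. Suppose that, for every $y\ne0$, there are $\theta\in\mathbb R^n$ and $L\ge\|y\|_2$ such that $y^T\phi$ is $L$-Lipschitz in the Euclidean norm and $y^T\phi(\theta)\ge\gamma L$. Then every excludable set $Z$ satisfies*

$$\operatorname{vol}Z\le e^{-3\gamma^2/32}\operatorname{vol}X.$$

*Proof* Assume that $\operatorname{vol}Z>0$. By separation, there is $y\ne0$ with $y^Th\ge0$ on $Z$. Take the corresponding $\theta$ and $L$.

Let $T\subset X$ be a box with centre $t_T$ and $\operatorname{vol}(Z\cap T)=e^{-S_T}\operatorname{vol}T>0$. The centroid $z_T$ of $Z\cap T$ lies in $Z$. The half-widths of $T$ are at most $2$, and $\sinh r/r\le e^{r^2/6}$. Jensen's inequality therefore gives, for every $u$,

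$$e^{u^T(z_T-t_T)}\le\frac{e^{S_T}}{\operatorname{vol}T}\int_Te^{u^T(z-t_T)}\,dz\le\exp\Big(S_T+\frac23\|u\|_2^2\Big).$$

Taking $u=\frac34(z_T-t_T)$ yields

$$\|z_T-t_T\|_2^2\le8S_T/3. \tag{11}$$

If $[-2,2]$ is split at $s$, both parts have centres congruent to $1+s/2$ modulo $2$. Split each side of $X$ in this way, so that every resulting box $T$ has $t_T\equiv\theta$ modulo $2$. Retain the boxes with $\lambda_T=\operatorname{vol}(Z\cap T)/\operatorname{vol}Z>0$. Then $\sum\lambda_Tz_T=z_X$, and concavity of the logarithm gives $\sum\lambda_TS_T\le S_X$.

Using (11) for $X$ and for each $T$, together with concavity of the square root,

$$0\le\sum_T\lambda_T\,y^Th(z_T)\le y^Tz_X-y^T\phi(\theta)+L\sum_T\lambda_T\|z_T-t_T\|_2\le2L\sqrt{8S_X/3}-\gamma L.$$

Hence $S_X\ge3\gamma^2/32$. ∎

**Theorem 3.7** *In Models E and H on $X=[-2,2]^n$, for every $p\in P$, every set $Z$ that is excludable at $p$ satisfies*

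$$\operatorname{vol}Z\le2e^{-c\delta^2n}\operatorname{vol}X.$$

*Proof* In Model E, take $L=\|y\|_2$. As $\theta_j$ ranges over $\{\pm1/4,\pm3/4\}$, the pair $(\sin\pi\theta_j,\sin2\pi\theta_j)$ takes all four values $(\pm1/\sqrt2,\pm1)$. By (2), some $\theta$ gives

$$y^TF(\theta)=\frac\delta{3\pi}\Big(\frac{\|y\|_1}{\sqrt2}+\|Q^Ty\|_1\Big)\ge\frac{\alpha\delta\sqrt n}{3\pi\sqrt2}L.$$

In Model H, take $L=\sqrt n\|y\|_\infty$. This is at least $\|y\|_2$. It is a Euclidean Lipschitz constant of $y^TF$ because $F$ contracts in the 1-norm. Choose $i$ and a sign $\sigma$ with $\sigma y_i=\|y\|_\infty$, and set $\theta_j=\sigma H_{ij}/2$. Then $F(\theta)=\sigma ae_i$, so $y^TF(\theta)=\delta\sqrt nL/60$.

In both models, the term in $p$ changes $y^T\phi$ by at most $L/2$. The hypothesis of Lemma 3.6 thus holds with $\gamma=c_1\delta\sqrt n-1/2$, provided this is positive. Since $\gamma^2\ge c_1^2\delta^2n/2-1/4$, the claim follows with $c=3c_1^2/64$. If $\gamma\le0$, the claimed bound exceeds $\operatorname{vol}X$. ∎

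### 3.4 Redundant equations

A relaxation can be strengthened by first multiplying the equations by monomials, as in the reformulation–linearization technique [15].

**Definition 3.8** A convex set is *excludable at degree $d$* if it is excludable for the enlarged residual consisting of all products $z^\kappa h_i(z)$, where $z^\kappa$ is a monomial of degree at most $d$.

**Proposition 3.9** *Suppose that Assumption 2.1 holds in the Euclidean norm. After the single equation $z^Th(z,p)=0$ is appended, every convex $Z\subset X$ that omits $x(p)$ is excludable at $p$.*

*Proof* The function $(z-x(p))^Th(z,p)$ is a linear combination of the enlarged residual. It is at least $(1-\delta)\|z-x(p)\|_2^2$, which is positive on $Z$. ∎

The situation is different in the 1-norm.

**Theorem 3.10** *Let $d\ge0$, $D=d+1$ and $R=240D^2/\delta$. Consider Model H on $X=[-R,R]^n$ at $p=0$, and put*

$$s=\frac{\delta^2n}{28800D^2}-8D.$$

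*Every nonempty box that is excludable at degree $d$ has more than $s$ sides different from $[-R,R]$. In particular, it contains at most a fraction $2^{-s}$ of the vertices of $X$.*

*Proof* Suppose that the set $A_0$ of such sides has $|A_0|\le s$. Fix the coordinates in $A_0$ at values in their sides, and let the others range over $[-R,R]$. This compact set is excludable at degree $d$. By strict separation, there is a polynomial map $q$ of degree at most $d$ with $q(z)^Th(z)>0$ on it.

Let $K\in\{D+1,D+2\}$ be odd, and let $\zeta=(\varepsilon_1+\dots+\varepsilon_K)/2$. Up to a fixed sign, $\sin\pi\zeta=\varepsilon_1\cdots\varepsilon_K$. This product is orthogonal to every polynomial of degree below $K$ in the signs. Conditioning on $\sin\pi\zeta$ therefore leaves the first $D$ moments of $\zeta$ unchanged.

An *assignment of size $j$* fixes $j$ further coordinates at values in $[-R,R]$. For an assignment $\omega$, let $\mathbb E_\omega$ denote expectation when the remaining coordinates are independent copies of $\zeta$. Put

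$$W(\omega)=\mathbb E_\omega[q(z)^Tz],$$

and let $W_j$ be its maximum over assignments of size $j$. Only sizes $j\le8D$ are used. The set $A$ of all fixed coordinates then has $|A|\le a/(2R)\le n/8$.

Fix an index $i$ and a sign $\sigma$. Condition each free coordinate $z_l$ on $\sin\pi z_l=\sigma H_{il}$. Every component of $n^{-1}H\sin\pi z$ is then within $1/4$ of that of $\sigma e_i$, so $F(z)=\sigma ae_i$. The conditioning changes neither the expectation of $q^Tz$ nor that of $q_i$. Taking expectations in $q^Th>0$, for both signs, gives

$$W(\omega)>a\,|\mathbb E_\omega q_i|,\qquad\forall i. \tag{12}$$

Now let $\omega$ have size $j<8D$. By (12), the fixed coordinates contribute at most $|A|RW(\omega)/a\le W(\omega)/2$ to $W(\omega)=\sum_i\mathbb E_\omega[z_iq_i]$.

For a free coordinate $i$, let $u(t)$ be the expectation of $q_i$ when $\omega$ is extended by $z_i=t$. This is a polynomial of degree at most $d$, and (12) gives $|u|\le W_{j+1}/a$ on $[-R,R]$. Bernstein's inequality [2] states that $|u'(t)|\le d(R^2-t^2)^{-1/2}\max_{[-R,R]}|u|$. Since $|\zeta|\le R/2$, $\mathbb E\zeta=0$ and $\mathbb E\zeta^2=K/4$,

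$$|\mathbb E_\omega[z_iq_i]|=|\mathbb E[\zeta(u(\zeta)-u(0))]|\le\frac K4\cdot\frac{2d}R\cdot\frac{W_{j+1}}a\le\frac{D^2W_{j+1}}{Ra}=\frac{W_{j+1}}{4n}.$$

Summing gives $W(\omega)\le W(\omega)/2+W_{j+1}/4$. Hence $W_{j+1}\ge2W_j>0$, and

$$W_{8D}\ge2^{7D}W_D. \tag{13}$$

Finally, take an assignment attaining $W_{8D}$. Regard $W$ on its subassignments as a function of $8D$ indicator variables. Each monomial of $q^Tz$ involves at most $D$ coordinates, so this function is a multilinear polynomial of degree at most $D$. It has at most $\sum_{j\le D}\binom{8D}j\le(8e)^D$ coefficients. By inclusion–exclusion, each coefficient is an alternating sum of at most $2^D$ values in $(0,W_D]$. Thus $W_{8D}\le(16e)^DW_D$, contradicting (13).

The last assertion holds because a proper subinterval of $[-R,R]$ contains at most one of its endpoints. ∎

## 4. Global optimization of implicit functions

### 4.1 Lower-bounding problem

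**Definition 4.1** (Hull bound) For a convex set $\Omega\subset X\times P$, let

$$\beta(\Omega)=\inf\Big\{\sum_i\lambda_if(z^i,p):\ (z^i,p)\in\Omega,\ \sum_i\lambda_ih(z^i,p)=0\Big\}.$$

The infimum is over $p$ and all finite convex combinations, with $\inf\emptyset=+\infty$. Let $\beta_d$ be the same bound for the enlarged residual of Definition 3.8.

By Jensen's inequality, minimizing a convex relaxation of $f$ subject to convex and concave relaxations of $h=0$ gives a value no larger than $\beta(\Omega)$. The same is true of any convex relaxation of the joint graph of $(f,h)$, and of the Lagrangian dual. Preconditioning by a matrix that depends on $p$ does not change this.

When a B&B algorithm using such bounds terminates with absolute tolerance $\epsilon$, its terminal nodes cover $X\times P$. Each satisfies $\beta\ge f^*-\epsilon$, where $f^*$ is the optimal value. Convex pieces removed by domain reduction with the same relaxations are counted as terminal nodes.

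### 4.2 Number of nodes

Take $f(z,p)=z_1$ in Model E or H. By (10), $f^*\ge-1$. This problem is easy. A grid of $O(1/\epsilon)$ parameter values, with $O(\log(1/\epsilon))$ substitution steps at each, solves it rigorously in $O(n^2\epsilon^{-1}\log(1/\epsilon))$ operations.

**Theorem 4.2** *Let $f(z,p)=z_1$.*

(a) *In Models E and H on $X=[-2,2]^n$, every cover of $X\times P$ by convex sets with $\beta\ge-3/2$ has at least $e^{c\delta^2n}/16$ members. This many terminal nodes are therefore needed for tolerance $\epsilon\le1/2$.*

(b) *In Model H, with $X$, $R$ and $s$ as in Theorem 3.10, every cover of $X\times P$ by boxes with $\beta_d>-R$ has at least $2^{s-1}$ members.*

*Proof* (a) If $\beta(\Omega)\ge-3/2$, the convex set $\{z:(z,0)\in\Omega,\ z_1<-3/2\}$ is excludable at $p=0$. Otherwise, it would supply a combination in Definition 4.1 with value below $-3/2$. These sets cover one eighth of $X$, so Theorem 3.7 gives the bound.

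(b) In the same way, each box $\{z:(z,0)\in\Omega,\ z_1=-R\}$ is excludable at degree $d$. These boxes cover half of the vertices of $X$, so Theorem 3.10 gives the bound. ∎

**Corollary 4.3** *Apply the reduced-space algorithm of [16] to the problems of Theorem 4.2(a). Let the state bounds start from $X$ and be refined only by the iterations of Remark 1. Termination with tolerance $\epsilon\le1/2$ requires at least $e^{c\delta^2n}/(32n)$ sweeps, however $P$ is partitioned.*

*Proof* At a terminal node containing $p=0$, the bounds on $x_1(0)$ must exclude all values below $-3/2$. One eighth of $X$ has therefore been discarded at $p=0$. Each sweep discards at most $2n$ sets, whose volumes are bounded by Theorem 3.7. ∎

Model E satisfies Assumption 3.14 of [16] with the identity as preconditioner. There is no conflict with the finite convergence theorem of [16], which takes a shrinking enclosure of $x$ as given. The corollary shows that the exponential cost can lie in producing that enclosure.

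## 5. Illustrative examples

*Example 5.1* Suppose that $|\partial\phi_i/\partial z_j|\le A_{ij}$, where $A$ has spectral radius below one. Then $\phi$ contracts in a weighted maximum norm, for which $\nu(\delta)\le2n$. Remark 2 reduces to ordinary interval iteration with exact ranges.

*Example 5.2* Consider the Euclidean norm with $\delta\le1/2$. Divide the coordinates into at most $r=\lfloor1/(2\delta^2)\rfloor$ blocks of size at most $\lceil n/r\rceil\le4\delta^2n+1$. Every vector $e$ has a block of norm at least $\|e\|_2/\sqrt r$.

The unit sphere of a block of size $b$ has a $(1/2)$-net with at most $5^b$ points. Some net point $y$ therefore has $y^Te\ge7\|e\|_2/(8\sqrt r)>\delta\|e\|_2$ for $e\ne0$. Hence

$$\nu(\delta)\le5n\cdot5^{4\delta^2n}.$$

By Theorems 3.1 and 3.7, the least number of excludable sets covering $X\setminus\{x(p)\}$ in Model E is $\exp(\Theta(\delta^2n))$ when $\delta^2n\ge\log n$ and $n$ is large. It is polynomial in $n$ exactly when $\delta=O(\sqrt{\log n/n})$.

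*Example 5.3* Replace $Q$ in Model E by the explicit matrix $H/\sqrt n$. Then

$$\|y\|_2^2\le\|y\|_1\|y\|_\infty\le\|y\|_1\|Q^Ty\|_1/\sqrt n,$$

so (2) holds with $2n^{1/4}$ in place of $\alpha\sqrt n$. The proofs of Theorems 3.7 and 4.2(a) give $\exp(\Omega(\delta^2\sqrt n))$ nodes for this model.

## 6. Conclusion

For methods that convexify a fixed residual and discard convex sets in the original variables, a single degree of freedom and a strongly contractive model do not guarantee a subexponential search. A quasi-polynomial guarantee for all sufficiently strong contractions holds exactly when the norm is close to a maximum of quasi-polynomially many linear forms. In that case, the linear forms themselves supply the required exclusions. Otherwise, further information must be used, such as a verified contraction estimate or suitable redundant equations.

Three questions remain open. The first is whether the squared logarithm in (6) can be replaced by a single logarithm for every norm. The second is whether Theorem 3.10 extends from boxes to arbitrary convex sets. The third is whether comparable bounds hold when auxiliary variables may be branched on.

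## References

[1] G. Alefeld and J. Herzberger, *Introduction to Interval Computations*, Academic Press, New York, 1983.

[2] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, New York, 1995.

[3] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, Oxford, 2013.

[4] H. Cao and K.A. Khan, *General convex relaxations of implicit functions and inverse functions*, J. Global Optim. 86 (2023), pp. 545–572.

[5] S.S. Dey, Y. Dubey, and M. Molinaro, *Lower bounds on the size of general branch-and-bound trees*, Math. Program. 198 (2023), pp. 539–559.

[6] K. Du and R.B. Kearfott, *The cluster problem in multivariate global optimization*, J. Global Optim. 5 (1994), pp. 253–265.

[7] A.A. Giannopoulos, *On some vector balancing problems*, Studia Math. 122 (1997), pp. 225–234.

[8] R. Kannan and P.I. Barton, *Convergence-order analysis of branch-and-bound algorithms for constrained problems*, J. Global Optim. 71 (2018), pp. 753–813.

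[9] B.S. Kashin, *Diameters of some finite-dimensional sets and classes of smooth functions*, Izv. Akad. Nauk SSSR Ser. Mat. 41 (1977), pp. 334–351.

[10] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, Berlin, 1991.

[11] M. Lubin, J.P. Vielma, and I. Zadik, *Mixed-integer convex representability*, Math. Oper. Res. 47 (2022), pp. 720–749.

[12] A. Neumaier, *Interval Methods for Systems of Equations*, Cambridge University Press, Cambridge, 1990.

[13] G. Pisier, *Remarques sur un résultat non publié de B. Maurey*, Séminaire d'Analyse Fonctionnelle 1980–1981, École Polytechnique, Exp. No. 5.

[14] H. Salman, G. Yang, H. Zhang, C.-J. Hsieh, and P. Zhang, *A convex relaxation barrier to tight robustness verification of neural networks*, Adv. Neural Inf. Process. Syst. 32 (2019).

[15] H.D. Sherali and C.H. Tuncbilek, *A global optimization algorithm for polynomial programming problems using a reformulation-linearization technique*, J. Global Optim. 2 (1992), pp. 101–112.

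[16] M.D. Stuber, J.K. Scott, and P.I. Barton, *Convex and concave relaxations of implicit functions*, Optim. Methods Softw. 30 (2015), pp. 424–460.

[17] S.J. Szarek, *On Kashin's almost Euclidean orthogonal decomposition of $\ell_1^n$*, Bull. Acad. Polon. Sci. Sér. Sci. Math. Astronom. Phys. 26 (1978), pp. 691–694.

[18] V.N. Vapnik and A.Ya. Chervonenkis, *On the uniform convergence of relative frequencies of events to their probabilities*, Theory Probab. Appl. 16 (1971), pp. 264–280.
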